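\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,parskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ppv}{\mathrm{ppv}}
\newcommand{\npv}{\mathrm{npv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill\ensuremath{\square}}

\begin{document}
\begin{center}
{\bf\LARGE The Order Dimension Determines the Rates for\\[4pt]
Estimating and Learning Predictive Value Curves}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent\hrulefill

\begin{abstract}
\noindent
Vemuri and Srebro bounded the error of empirical positive and negative predictive values (ppv and npv), uniformly over a class of scoring functions, by counting the top-$k$ subsets that the class can select. We find the optimal bounds for every class. Define the order dimension $D(\alpha)$ as the largest $k$ for which the class selects at least $2^k$ different top-$k$ subsets from at most $k/\alpha$ points. For the ppv of the top $k\le n/2$ of $n$ examples, the uniform error of the empirical estimate, the minimax estimation error and the minimax regret all equal $\min\{1,\sqrt{D(k/n)/k}\}$ up to universal constants. We then treat entire curves. On any infinite instance space, we characterize the possible shapes of a distribution-free confidence band. For each such shape, we learn one randomized scoring function that matches the best member of the class at every positive rate simultaneously, to within a constant multiple of the band. The proofs rest on a Sauer--Shelah lemma for top-$k$ subsets and a converse that extracts an error-correcting code from them.
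\end{abstract}

\section{Introduction}

A scoring function $f$ becomes a binary classifier once we decide which fraction $\alpha$ of the population to flag. The \emph{positive predictive value} $\ppv(f,\alpha)$ is the probability that a flagged instance has label $1$, and the \emph{negative predictive value} $\npv(f,\alpha)$ is the probability that an unflagged instance has label $0$. Vemuri and Srebro \cite{vs} proposed studying these two curves in full, uniformly over a class $\F$ and without distributional assumptions. Their bound is expressed through the \emph{order coefficient} $\Theta(\F,n,k)$, the number of top-$k$ subsets that $\F$ can select from $n$ points. For a class of dimension $d$, it gives a ppv band of width
\[
O\left(\frac1\alpha\sqrt{\frac{d\log(n/d)}{n}}\right),
\]
which is informative only when the number $k=\alpha n$ of flagged examples is well above $\sqrt{dn}$.

Their framework raises three questions. Which property of a given class governs the accuracy attainable at a given positive rate? Which bands can hold along the whole curve? And since different members of $\F$ are best at different rates, can one learn a single function that competes with all of them?

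\emph{We answer the first question for every class, up to universal constants, by one combinatorial quantity: the largest $k$ at which the order coefficient is still exponential.} We call it the order dimension. Like the VC dimension in ordinary classification, it determines the rates of both uniform convergence and minimax learning. \emph{We answer the second question with a necessary and sufficient condition on the widths. We answer the third by constructing one scoring function whose regret, along the whole curve, is at most a constant multiple of any prescribed valid band.} For linear functions on $\R^p$, $p\ge2$, the common answer is $\sqrt{p\log(n/k)/k}$.

Generalization at a fixed positive rate was studied in \cite{cv,knj}. The strongest earlier upper bounds that we know of follow from relative deviation inequalities. The inequality of Li, Long and Srinivasan \cite{lls} yields the width $\sqrt{d\log(1/\alpha)/k}$, and Gin\'e and Koltchinskii \cite{gk} replace $1/\alpha$ by Alexander's capacity; see \cite{por} for recent inequalities with explicit constants. These bounds are sharp for some classes and loose for others. In geometry, counts of small sets are known as shallow-cell complexity and are used to bound packings and nets \cite{ezra,kz}. Closest in aim is the work of Zhivotovskiy and Hanneke \cite{zh}, who describe classification under bounded noise by a fixed point of local entropy, with a lower bound under a regularity assumption on the class. Our lower bound in terms of the order dimension needs only that $\F$ induce two different rankings.

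The third question is related to omniprediction \cite{gkrsw}, where one predictor must serve many losses. An additive error $\tilde O(\sqrt{d/n})$ is attainable there \cite{okk,gt}; see also \cite{nr}. Converting an additive error to ppv divides it by $\alpha$, which brings back the restriction $k\gg\sqrt{dn}$. Our guarantee scales correctly with both the positive rate and the class.

Several of our tools are borrowed. The counting arguments use random restrictions in the manner of \cite{dud,cs,hau}. As in \cite{gt}, our learner first fits separate classifiers and then combines them in a repeated game. It uses Blackwell's approachability idea \cite{bla}, chained experts \cite{cl}, and the multiplicative update of \cite{cms,gse}. The new ingredients are the two structural theorems of Section 2 and a game in which the learner predicts ranks and is forced to keep them nearly uniform.

\paragraph{Organization} Section 2 defines the order dimension and gives its combinatorial properties. Section 3 derives confidence bands, Section 4 gives the learning guarantee, and Section 5 proves matching lower bounds. Section 6 concludes. The longer proofs are in the appendices.

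\section{Setup}

Let $P$ be a distribution on $\X\times\{0,1\}$ with marginal $\mu$ and regression function $\eta$, and let $P_n$ be the empirical measure of $n\ge2$ independent examples. Put $\alpha_k=k/n$. Throughout, $0<\delta\le1/20$, and $c,C$ are positive universal constants that may change between occurrences. We adopt the usual measurability convention that suprema can be taken over countable subclasses.

We allow $\mu$ to have atoms, so we need a rule for ties. Fix a measurable injection $\tau:\X\to\R$, and attach an independent uniform variable $u$ to each instance. Each $f$ then orders the \emph{points} $z=(x,u)$ of $\Z=\X\times[0,1]$ lexicographically by $(f(x),\tau(x),u)$. Points with the same $x$ are \emph{copies} of that instance. We assume throughout that $\F$ induces at least two different orders.

A \emph{top set} of $f$ is an upward closed subset of $\Z$, and $\A$ is the family of all top sets of members of $\F$. Each $f$ has a top set $A_{f,\alpha}$ of probability exactly $\alpha$. With $T(f,\alpha)=P\{y=1,\ z\in A_{f,\alpha}\}$,
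\begin{equation}\label{eq:def}
\ppv(f,\alpha)=\frac{T(f,\alpha)}{\alpha},\qquad
\npv(f,\alpha)=1-\frac{P\{y=1\}-T(f,\alpha)}{1-\alpha}.
\end{equation}
The same definitions apply to a \emph{randomized} scoring function, which may use further independent randomness. The estimate $\widehat{\ppv}(f,\alpha_k)$ is the fraction of positives among the $k$ highest examples, and $\widehat{\npv}(f,\alpha_k)$ is the fraction of negatives among the others. When $f(x)$ has a continuous distribution, these are the definitions of \cite{vs}.

The order coefficient $\Theta(\F,n,k)$ is the largest number of different top-$k$ subsets that $\F$ selects from $n$ distinct points of $\Z$. It equals the coefficient of \cite{vs} for injective functions and is never larger. For $0<\alpha\le1/2$, define the \emph{order dimension}
\[
D(\alpha)=\sup\bigl\{k\ge1:\ \Theta(\F,n,k)\ge2^k\ \text{ for some } k\le n\le k/\alpha\bigr\}.
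\]
It is at least $1$ and is nonincreasing in $\alpha$.

Let $\F^-$ denote the class with all orders reversed, whose top sets are the complements of those of $\F$. After flipping the labels, npv for $\F$ at rate $\alpha$ is ppv for $\F^-$ at rate $1-\alpha$. Every result for ppv with $\alpha\le1/2$ therefore has a counterpart for npv with $\alpha\ge1/2$.

Let $d$ be the VC dimension of $\A$, and let $d_0$ be that of the level sets $\{f>t\}$, $f\in\F$, $t\in\R$. Let $s=\sup_n\Theta(\F,n,1)$, a version of the star number \cite{hy}.

\textbf{Proposition 1} : \textit{We have $d_0\le d\le Cd_0$ and $(d-1)/2\le D(\alpha)\le Cd\log(1/\alpha)$. If $s<\infty$, then $D(\alpha)\le D(1/s)<\infty$ for all $\alpha$. If $s=\infty$, then $D(2^{-j})\ge j$ for all $j\ge1$.}

\textit{Proof.} See Appendix B.1. \qed

The \emph{trace} of a set $A$ on $V$ is $A\cap V$. Our first theorem says that once the number of top-$k$ subsets falls below $2^k$ for good, it grows only polynomially in $k$. The positive rate enters the bound only through $D(\alpha)$.

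\textbf{Theorem 1} : \textit{Let $D=D(\alpha)<\infty$ and let $k\ge D$ be an integer. On any set of at most $k/\alpha$ points, $\A$ has at most $(3k/D)^{9D}$ traces of size at most $k$. In particular,}
\[
\Theta(\F,n,k)\le(3k/D)^{9D}\qquad\text{for }k\le n\le k/\alpha.
\]
\textit{Proof.} See Appendix B. \qed

For lower bounds, a large count of top-$k$ subsets is not enough by itself, because the subsets may be nearly identical. The second theorem shows that a suitable reweighting of the instances always separates exponentially many of them.

\textbf{Theorem 2} : \textit{Let $\alpha\le1/2$ and $k\ge C$, and suppose $\Theta(\F,n,k)\ge2^k$ for some $n\le k/\alpha$. Then there are a finitely supported distribution $\mu$ on $\X$ and $M\ge e^{ck}$ sets $B_1,\dots,B_M\subseteq\X$, each upward closed for some member of $\F$, such that}
\[
\mu(B_i)=\alpha,\qquad \mu(B_i\setminus B_j)\ge\alpha/4\quad(i\ne j).
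\]
\textit{Proof.} See Appendix C. \qed

\paragraph{Example} For $p\ge2$, the following classes all have $d\asymp p$, but their order dimensions differ. The last two also both have $s=\infty$. Appendix B.1 gives the calculations.
\begin{center}
\begin{tabular}{ll}
\hline
Class & Order of $D(\alpha)$\\
\hline
Indicators, on $\mathbb N$, of sets $E\subseteq\{1,\dots,p\}$ & $p$\\
Indicators of sets $E\cup\{x\}$, with $E$ as above and $x\in\mathbb N$ & $p+\log(1/\alpha)$\\
Linear functions on $\R^p$ & $p\log(1/\alpha)$\\
\hline
\end{tabular}
\end{center}

\section{Uniform convergence bound}

A band must account for the complexity of $\F$ at each scale, and it must divide its failure probability among the scales. Call a sequence $\Lambda=(\Lambda_j)_{j\ge1}$ in $[1,\infty]$ a \emph{$\delta$-budget} for $\F$ if
\begin{equation}\label{eq:budget}
\Lambda_j\ge D(2^{-j})\ \text{ for all }j,\qquad\text{and}\qquad\sum_{j\ge1}e^{-\Lambda_j}\le\delta.
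\end{equation}
Write $\Lambda(\alpha)=\Lambda_j$ for $2^{-j-1}<\alpha\le2^{-j}$. One budget that is always available is
\begin{equation}\label{eq:default}
\Lambda_j=D(2^{-j})+\log\bigl(j(j+1)/\delta\bigr).
\end{equation}

\textbf{Lemma 1} : \textit{Let $\beta\le1/2$ and $D(\beta)\le L\le n\beta$. Let $\mathcal G$ consist of the functions $\ind_A$, $y\ind_A$ and $\ind_{A\triangle A'}$, where $A,A'\in\A$ have probability at most $2\beta$. With probability at least $1-e^{-L}$,}
\[
\sup_{\phi\in\mathcal G}|(P_n-P)\phi|\le C\sqrt{\beta L/n}.
\]
\textit{Proof.} See Appendix D. \qed

\textbf{Theorem 3} : \textit{Let $\Lambda$ be a $\delta$-budget for $\F$. With probability at least $1-\delta$, for all $f\in\F$ and all $1\le k\le n/2$,}
\[
\bigl|\widehat{\ppv}(f,\alpha_k)-\ppv(f,\alpha_k)\bigr|\le C\sqrt{\frac{\Lambda(\alpha_k)}{k}}.
\]
\textit{Proof.} Put $A=A_{f,\alpha_k}$. The $k$ highest examples and the examples in $A$ form nested sets, so they differ in exactly $n|(P_n-P)\ind_A|$ examples. Hence
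\[
\alpha_k\bigl|\widehat{\ppv}(f,\alpha_k)-\ppv(f,\alpha_k)\bigr|\le|(P_n-P)\ind_A|+|(P_n-P)y\ind_A|.
\]
Let $\beta=2^{-j}$ satisfy $\beta/2<\alpha_k\le\beta$. If $\Lambda_j>n\beta$, the claim is trivial. Otherwise apply Lemma 1 with $L=\Lambda_j$. A union bound over $j$ finishes the proof. \qed

Applied to $\F^-$, the theorem gives a band for npv when $k\ge n/2$. The remaining half of each curve follows from \eqref{eq:def} and its empirical version, at the extra cost $O(\sqrt{\log(1/\delta)/n})$ of estimating $P\{y=1\}$.

\section{Learning bound}

The curves of different members of $\F$ may cross, in which case no member attains their upper envelope. Choosing a separate member for each $\alpha$ does not produce a ranking, because the flagged sets need not be nested. The regression function $\eta$ dominates every curve \cite[Theorem 1]{vs}, but it cannot in general be learned at a distribution-free rate. The next theorem shows that dominating $\F$ costs no more than the band of Theorem 3.

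\textbf{Theorem 4} : \textit{Let $\Lambda$ and $\Lambda^-$ be $\delta$-budgets for $\F$ and $\F^-$. There is a learner that maps $n$ examples to one randomized scoring function $g$ with the following property. Under every $P$, with probability at least $1-\delta$,}
\begin{align*}
\ppv(g,\alpha)&\ge\sup_{f\in\F}\ppv(f,\alpha)-C\sqrt{\frac{\Lambda(\alpha)}{\alpha n}}&&\text{for all }0<\alpha\le1/2,\\
\npv(g,\alpha)&\ge\sup_{f\in\F}\npv(f,\alpha)-C\sqrt{\frac{\Lambda^-(1-\alpha)}{(1-\alpha)n}}&&\text{for all }1/2\le\alpha<1.
\end{align*}
\textit{Proof.} See Appendix E. \qed

We call $\sup_f\ppv(f,\alpha)-\ppv(g,\alpha)$ the \emph{regret} of $g$ at $\alpha$. By \eqref{eq:def}, $\alpha$ times this regret equals $1-\alpha$ times the corresponding npv regret. The theorem thus controls both curves on all of $(0,1)$. The learner optimizes over $\F$ only by solving $O(\sqrt n)$ problems of the form ``maximize the empirical ppv of the top $k$ examples.''

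\section{Lower bounds}

The results of this section hold for the given class $\F$, and the hard distributions are finitely supported. Write
\[
r_k=\min\left\{1,\sqrt{\frac{D(\alpha_k)+\log(1/\delta)}{k}}\right\}.
\]

\textbf{Theorem 5} : \textit{Fix $1\le k\le n/2$. Consider any learner, which may be told $\mu$ and may output any randomized scoring function. Under some distribution, its regret at $\alpha_k$ is at least $cr_k$ with probability greater than $\delta$.}

\textit{Proof.} See Appendix F. \qed

\textbf{Corollary 1} : \textit{Fix $1\le k\le n/2$. For each guarantee below, the infimum of the $w>0$ for which it holds with probability at least $1-\delta$ under every distribution lies between $cr_k$ and $Cr_k$.}
\begin{enumerate}
\item[(a)] \textit{$\sup_{f\in\F}|\widehat{\ppv}(f,\alpha_k)-\ppv(f,\alpha_k)|\le w$.}
\item[(b)] \textit{The same inequality, for the best estimator in place of $\widehat{\ppv}$.}
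\item[(c)] \textit{The regret of the best learner at $\alpha_k$ is at most $w$.}
\end{enumerate}
\textit{Proof.} Take $\Lambda_j=D(2^{-j})+\log(1/\delta)$ at the scale containing $\alpha_k$, and $\Lambda_j=\infty$ elsewhere. Since $D(2^{-j})\le D(\alpha_k)$, Theorem 3 gives (a) with $w=Cr_k$. Clearly (a) implies (b). Choosing a near-maximizer of the estimates shows that (b) implies (c) with $3w$ in place of $w$. Theorem 5 bounds (c) from below. \qed

Call positive numbers $(w_k)_{k\le n/2}$ a \emph{valid band} if there is an estimator that, under every distribution and with probability at least $1-\delta$, is within $w_k$ of $\ppv(f,\alpha_k)$ for all $f$ and $k$ simultaneously. The next theorem shows that Theorem 3 describes all valid bands up to constants.

\textbf{Theorem 6} : \textit{Let $\X$ be infinite. For every valid band $(w_k)$ there is a $\delta$-budget $\Lambda$ for $\F$ such that $w_k\ge c\min\{1,\sqrt{\Lambda(\alpha_k)/k}\}$ for all $k\le n/2$.}

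\textit{Proof.} See Appendix F. \qed

\textbf{Corollary 2} : \textit{Let $\X$ be infinite. For every valid band $(w_k)$, some learner outputs one randomized scoring function whose regret is, with probability at least $1-\delta$, at most $Cw_k$ at every $\alpha_k\le1/2$. If $s=\infty$, then $(Cr_k)$ is a valid band. In that case the minimax rates for the individual values of $k$ are attained all at once, for estimation and for learning.}

\textit{Proof.} Combine Theorems 6 and 4, taking $\Lambda^-\equiv\infty$. If $s=\infty$, then $\Lambda_j=D(2^{-j})+\log(1/\delta)$ satisfies \eqref{eq:budget} by Proposition 1, and Theorem 3 applies. \qed

Finally, we can say exactly how many examples must be flagged for consistency.

\textbf{Corollary 3} : \textit{Let $1\le k_n\le n/2$, and consider convergence in probability of the error of $\widehat{\ppv}(f,k_n/n)$ to zero, uniformly over $\F$ and over all distributions. If $s<\infty$, it holds if and only if $k_n\to\infty$. If $s=\infty$ and $d<\infty$, it holds if and only if $k_n/\log n\to\infty$. If $d=\infty$, it never holds.}

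\textit{Proof.} By Corollary 1, the condition is $D(k_n/n)/k_n\to0$. By Proposition 1, $D(\alpha)$ is respectively bounded, of order $\log(1/\alpha)$, or infinite. Also, $k_n/\log(n/k_n)\to\infty$ forces $k_n/\log k_n\to\infty$, so it is equivalent to $k_n/\log n\to\infty$. \qed

\section{Conclusion}

The order coefficient of \cite{vs} determines the distribution-free rates for predictive values, through the point at which it stops being exponential. For a fixed class of finite dimension, consistency requires flagging only $\omega(\log n)$ examples, and a single learned ranking competes with the class at every positive rate.

Some limitations remain. We have not optimized constants, our characterization of bands concerns widths that do not depend on the data, and the learned function is randomized. When $s<\infty$, the budget \eqref{eq:default} contains a term of order $\log\log(1/\alpha)$. Theorem 6 shows that the summability condition behind this term is necessary for bands. We have not determined for which such classes it is necessary for learning.

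\section*{A. Useful inequalities}

We use the following standard facts \cite{blm,tsy,jp}.

\textbf{Sauer--Shelah.} A family of VC dimension $d\ge1$ has at most $(em/d)^d$ traces on $m\ge d$ points.

\textbf{Chernoff.} A binomial variable with mean at most $t/6$ is at least $t$ with probability at most $2^{-t}$.

\textbf{Varshamov--Gilbert.} There are at least $e^{m/8}$ words in $\{0,1\}^m$ at pairwise Hamming distance at least $m/4$.

\textbf{Dudley and Talagrand.} Let $\mathcal G$ be a class of $[0,1]$-valued functions containing $0$, and put $\Delta=\sup_{\phi\in\mathcal G}|(P_n-P)\phi|$. Let $\mathcal N(r)$ be the Euclidean covering number, at radius $r$, of the vectors of values of $\mathcal G$ on the sample. Then $n\E\Delta\le C\,\E\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$. If $P\phi\le\sigma^2$ on $\mathcal G$, then $\Delta\le2\E\Delta+C(\sigma\sqrt{L/n}+L/n)$ with probability at least $1-e^{-L}$.

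\textbf{Testing.} Any test between two laws with KL divergence at most $\kappa$ has average error at least $e^{-\kappa}/4$ (Bretagnolle--Huber). Any test among $M$ laws, each with divergence at most $\kappa$ from a common reference law, has average error at least $1-(\kappa+\log2)/\log M$ (Fano). For $\eps\le1/4$, the divergence of $\mathrm{Ber}(\frac12+\eps)$ is at most $4\eps^2$ from $\mathrm{Ber}(\frac12)$ and at most $22\eps^2$ from $\mathrm{Ber}(\frac12-\eps)$.

\textbf{Negative association.} For multinomial counts $N_i$ and nonnegative nondecreasing functions $\phi_i$, we have $\E\prod_i\phi_i(N_i)\le\prod_i\E\phi_i(N_i)$.

\section*{B. Proof of Theorem 1}

\textbf{Lemma 2} : \textit{Let $\cS$ be a family of subsets of $V$, each of size at most $k$, with VC dimension at most $d$. Suppose $|V|\le k/\alpha$, $0<p\le1$, and $t\ge\max\{6pk,\ d\log_2(1/p)+2\}$. Then there is $U\subseteq V$ with $|U|\le t/\alpha$ on which $\cS$ has at least $p^d|\cS|/2$ traces of size at most $t$.}

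\textit{Proof.} Put each point in $U$ independently with probability $p$, and let $\cS_U$ be the family of traces on $U$. We first show by induction on $|V|$ that
\begin{equation}\label{eq:thin}
\E|\cS_U|\ge p^d|\cS|.
\end{equation}
This is clear if $|\cS|\le1$, which covers $V=\emptyset$ and $d=0$. Otherwise fix $z\in V$. As in the usual proof of the Sauer--Shelah lemma, let
\[
\cS'=\{S\setminus\{z\}:S\in\cS\},\qquad \cS''=\{S\in\cS:z\notin S,\ S\cup\{z\}\in\cS\}.
\]
Then $|\cS|=|\cS'|+|\cS''|$, and the two families have VC dimension at most $d$ and $d-1$. With $U'=U\setminus\{z\}$, we have $|\cS_U|\ge|\cS'_{U'}|+\ind\{z\in U\}|\cS''_{U'}|$. Taking expectations proves \eqref{eq:thin}.

By Chernoff's bound, the event $|U|>t/\alpha$ and each event $|S\cap U|>t$ have probability at most $2^{-t}\le p^d/4$. Count the traces of size at most $t$, setting the count to zero if $|U|>t/\alpha$. Its expectation is at least $(p^d-2\cdot2^{-t})|\cS|\ge p^d|\cS|/2$. \qed

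\textit{Proof of Theorem 1.} If $t>D$ is an integer and $|U|\le t/\alpha$, then $\A$ has at most $4^t$ traces of size at most $t$ on $U$. This is trivial when $|U|<t$. Otherwise each such trace is contained in a top-$t$ subset, and there are fewer than $2^t$ of those.

Let $\cS$ be the family of traces to be counted. Apply Lemma 2 with $p=D/k$ and
\[
t=\bigl\lceil\max\{6D,\ d\log_2(k/D)+2\}\bigr\rceil\le6D+d\log_2(k/D).
\]
Proposition 1 gives $d\le3D$, so
\[
|\cS|\le2(k/D)^d4^t\le2^{12D+1}(k/D)^{3d}\le(3k/D)^{9D}.\tag*{$\square$}
\]

\subsection*{B.1 Proposition 1 and the example}

Level sets give top sets, so $d_0\le d$. On $m$ points, the trace of a top set has the form $\{f>t\}\cup(\{f>t'\}\cap E)$, where $E$ is one of the $m+1$ upward closed sets for the order $(\tau(x),u)$. If $m\ge d_0$ points are shattered, then $2^m\le(m+1)(em/d_0)^{2d_0}$, so $m\le Cd_0$.

If $2k$ points are shattered, then $\Theta(\F,2k,k)=\binom{2k}{k}\ge2^k$. Thus $d\le2D(\alpha)+1$. Conversely, if $k\ge d$ qualifies in the definition of $D(\alpha)$, then $2^k\le(ek/(\alpha d))^d$, so $k\le Cd\log(1/\alpha)$.

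Suppose $s<\infty$. Each point of a shattered set is ranked first in that set by some $f$, so $d\le s$. Given a finite set $V$, remove the at most $s$ points that some $f$ ranks first, and do this $k$ times in all. Under every $f$, a surviving point lies below one point from each removed layer. All top-$k$ subsets therefore lie among at most $sk$ points, and $D(\alpha)\le D(1/s)<\infty$. If $s=\infty$, take $2^j$ instances, each ranked above the others by some $f$, and take $j$ copies of each. These $j2^j$ points have $2^j$ top-$j$ subsets. This proves Proposition 1.

For the first two classes in the example, $\Theta(\F,n,k)$ is at most $2^p$ and $2^p(n+1)$, respectively, which gives the upper bounds. Proposition 1 gives their lower bounds, and also the upper bound for linear functions. For the remaining lower bound, let $m=\lfloor p/2\rfloor$, $q=\lfloor1/\alpha\rfloor$ and $r=\lfloor\log_2q\rfloor$. Take $r$ copies of each of $mq$ points on the curve $(t,t^2,\dots,t^p)$. Up to an additive constant, $-\prod_{i\le m}(t-t_i)^2$ is a linear function on this curve, and it ranks any chosen $m$ instances first. With $k=mr$, there are at least $\binom{mq}{m}\ge q^m\ge2^k$ top-$k$ subsets of these $kq\le k/\alpha$ points.

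\section*{C. Proof of Theorem 2}

\textit{Step 1: passing to whole instances.} Let $V$ have at most $k/\alpha$ points and at least $2^k$ top-$k$ subsets. Keep only the $k$ highest copies of each instance; this changes no top-$k$ subset. Let $S$ be the top-$k$ subset for $f$, and let $x$ be the instance of its lowest point. Let $S^-$ consist of the points whose instance $f$ ranks strictly above $x$, and let $S^+$ also include all copies of $x$. Both sets have size at most $2k$. The pair determines $S$, because the order of copies does not depend on $f$.

Let $\cS$ be the family of traces on $V$, of size at most $2k$, of top sets of the form $B\times[0,1]$. We have shown that $|\cS|\ge2^{k/2}$.

\textit{Step 2: finding a code.} Put $q=\lfloor1/\alpha\rfloor\ge2$. Given disjoint blocks $V_1,\dots,V_m\subseteq V$, each of size at most $q$, a \emph{word} is a trace of $\cS$ on $\bigcup_iV_i$ with exactly one point $a_i$ in each block. We will find blocks, weights $\omega_i\ge0$ summing to $1$, and $e^{ck}$ words such that distinct words $a,b$ satisfy
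\begin{equation}\label{eq:code}
\sum_{i:\,a_i\ne b_i}\omega_i\ge1/4.
\end{equation}
Let $\gamma=10^{-3}$ and let $d'$ be the VC dimension of $\cS$. If $d'>\gamma^2k$, take $m=\lfloor d'/2\rfloor$ disjoint pairs from a shattered set, use equal weights, and apply the Varshamov--Gilbert bound.

Now suppose $d'\le\gamma^2k$. For large $k$, Lemma 2 applies with $2k$ in place of $k$, $p=\gamma/12$ and $t=\lceil\gamma k\rceil$. Since $p^{d'}/2\ge2^{-t}$, it gives a set $U$ with $|U|\le t/\alpha\le2tq$ that carries at least $2^{k/2-t}$ traces of size at most $t$. At least $2^{k/2-2t}$ of them have a common size $m$, with $1\le m\le t$.

Pad $U$ with dummy points to size $2tq$, and choose $m$ disjoint blocks of size $q$ uniformly at random. A fixed $m$-set has one point in each block with probability
\[
q^m\Big/\binom{2tq}{m}\ge\Bigl(\frac{m}{2et}\Bigr)^m\ge e^{-2t}.
\]
After discarding the dummies, some choice of blocks therefore has a set $\cC_0$ of words with $L:=\log|\cC_0|\ge\frac k2\log2-4t\ge k/3$. For large $k$ we also have $m\le L/100$.

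\textit{Step 3: choosing the weights.} We continue with the case $d'\le\gamma^2k$, and weight each block by the information that it reveals. Under the uniform law on $\cC_0$, put
\[
v_i(a)=\bigl\lceil-\log\Pr(a_i\mid a_1,\dots,a_{i-1})\bigr\rceil.
\]
These are nonnegative integers, and the chain rule gives $L\le\sum_iv_i(a)\le L+m$. The number of possible vectors $v(a)$ is at most
\[
e^{(L+m)/10}\sum_{v\in\mathbb Z_{\ge0}^m}e^{-\sum_iv_i/10}\le e^{(L+m)/10}11^m\le e^{L/10+3m}.
\]
So some $\cC_1\subseteq\cC_0$ of size at least $e^{0.9L-3m}$ has a common vector $v$. Set $\omega_i=v_i/\sum_lv_l$.

After any prefix, at most $e^{v_i}$ symbols have conditional probability at least $e^{-v_i}$. Hence at most $\exp(\sum_{i\in I}v_i)$ words of $\cC_1$ agree with a given word outside a set $I$ of blocks. Summing over the sets $I$ of weight less than $1/4$, at most $2^me^{(L+m)/4}\le e^{L/4+m}$ words violate \eqref{eq:code} with a given word. Greedy selection leaves at least $e^{0.65L-4m}\ge e^{k/6}$ words that satisfy \eqref{eq:code}.

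\textit{Step 4: the distribution.} In either case, two of the selected words differ in some block. So some point $z_0$ of that block belongs to at most half of the words. Discard the words that contain it. For each $i$ and each point of $V_i$, add mass $\alpha\omega_i$ to its instance. The total is at most $\alpha q\le1$. Put the remaining mass on the instance of $z_0$.

Each remaining word $a$ is the trace of a top set $B_a\times[0,1]$ that omits $z_0$. Therefore $\mu(B_a)=\alpha$, and \eqref{eq:code} gives $\mu(B_a\setminus B_b)\ge\alpha/4$. \qed

\section*{D. Proof of Lemma 1}

\textbf{Lemma 3} : \textit{Let $K>0$, $0<\theta\le1$ and $|V|\le K/\beta$, with $\beta\le1/2$. If $M$ traces of $\A$ on $V$ have size at most $K$ and pairwise Hamming distance at least $\theta K$, then $\log M\le CD(\beta)\log(e/\theta)$.}

\textit{Proof.} Assume $M\ge2$ and $D=D(\beta)<\infty$. Keep each point independently with probability $p=\min\{1,3\log M/(\theta K)\}$, and call the resulting set $U$. Put $t=\lceil18\log M/\theta\rceil\ge6pK$. Two given sets coincide on $U$ with probability at most $M^{-3}$. The event $|U|>t/\beta$, and the event that a given set keeps more than $t$ points, each have probability at most $2^{-t}\le M^{-12}$. By a union bound, some $U$ avoids all these events.

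If $t<D$, then $\log M\le D$. Otherwise Theorem 1 gives $M\le(3t/D)^{9D}$. Since $t\le20\log M/\theta$, the number $x=\log M/D$ satisfies $x\le9\log(60x/\theta)$. Thus $x\le C\log(e/\theta)$. \qed

\textit{Proof of Lemma 1.} Let $\Delta$ be the supremum. Let $K$ be the larger of $n\beta$ and the maximum number of sample points in a set $A\in\A$ with $P(A)\le2\beta$. Then $n\le K/\beta$ and $K\le2n\beta+n\Delta$.

A maximal packing is a cover, so Lemma 3 covers the traces of these sets at Hamming radius $\theta K$. Consequently the covering numbers of $\mathcal G$ satisfy $\log\mathcal N(\sqrt{2\theta K})\le CD(\beta)\log(e/\theta)$. All its vectors have norm at most $\sqrt{2K}$. Dudley's bound and Jensen's inequality give
\[
n\E\Delta\le C\sqrt{D(\beta)\,\E K}\le C\sqrt{L(2n\beta+n\E\Delta)}.
\]
Solving, and using $L\le n\beta$, we obtain $\E\Delta\le C\sqrt{\beta L/n}$. Talagrand's inequality with $\sigma^2=4\beta$ completes the proof. \qed

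\section*{E. Proof of Theorem 4}

We prove the result with failure probability $14\delta$. This suffices, because doubling a $\delta$-budget gives a $\delta^2$-budget and $14\delta^2\le\delta$. Put $N=\lfloor n/2\rfloor$ and $T^*(\alpha)=\sup_fT(f,\alpha)$.

For $\beta=2^{-j}$, consider the \emph{lower window} $[\beta/2,\beta]$ with $L=\Lambda_j$, and the \emph{upper window} $[1-\beta,1-\beta/2]$ with $L=\Lambda^-_j$. For each window set
\[
\eps=\sqrt{\beta L/N},\qquad R=\sqrt{N\beta/L}.
\]
By \eqref{eq:def}, we must show that $T(g,\alpha)\ge T^*(\alpha)-C\eps$ throughout every window. The shortfall never exceeds $\min\{\alpha,1-\alpha\}\le\beta$. We may therefore discard the windows with $R<C_0$, where $C_0$ is a sufficiently large constant. Finitely many windows remain, and in each of them $\eps=\beta/R=LR/N\ge1/N$.

In each remaining window, choose $I$ with $R\le2^I<2R$. Divide the window into $2^I$ equal intervals and take their midpoints as a grid. The functions $T^*$ and $T(g,\cdot)$ are $1$-Lipschitz, so it is enough to prove the bound on the grids.

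\subsection*{E.1 First half of the sample: classifiers and trees}

For each grid point $\alpha$, choose $A_\alpha\in\A$ that contains exactly $\lceil\alpha N\rceil$ of the first $N$ examples and, subject to this, as many positives as possible. Apply Lemma 1 in every window, using $\F^-$ in the upper ones. All these bounds hold with probability at least $1-2\delta$. We claim that they imply, for a universal $C_1$ and grid points $\alpha,\alpha'$ in the same window,
\begin{equation}\label{eq:stage}
\begin{gathered}
|P(A_\alpha)-\alpha|\le C_1\eps,\qquad P(y\ind_{A_\alpha})\ge T^*(\alpha)-C_1\eps,\\
P(A_\alpha\triangle A_{\alpha'})\le P_N(A_\alpha\triangle A_{\alpha'})+C_1\eps.
\end{gathered}
\end{equation}
Consider a lower window. If $P(A_\alpha)>2\beta$, then $A_\alpha$ contains a top set of probability $2\beta$. That set has empirical mass at least $2\beta-C\eps>\beta+1/N$, which is impossible. So Lemma 1 covers $A_\alpha$, and the first and third inequalities follow. For any $f$, its top $\lceil\alpha N\rceil$ examples differ from the examples in $A_{f,\alpha}$ by at most $C\eps N$ points. Hence $P_N[y(\ind_{A_\alpha}-\ind_{A_{f,\alpha}})]\ge-C\eps$, and Lemma 1 gives the second inequality. In an upper window, apply the same argument to the complements, using $\ind_A-\ind_{A'}=\ind_{A'^c}-\ind_{A^c}$.

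Next we arrange each grid in a tree of nested cells. The root, at depth $0$, is the whole grid. To obtain the cells at depth $i\le I$, split each cell at depth $i-1$ according to two criteria:
\begin{itemize}
\item which of the $2^i$ equal subintervals of the window contains $\alpha$;
\item which center is nearest to $A_\alpha$, in a maximal $2\beta2^{-i}$-separated subfamily of the window's sets under the distance $P_N(A\triangle A')$.
\end{itemize}
The leaves, at depth $I$, are single grid points. Apply Lemma 3 with $K=2\beta N$ to the sets $A_\alpha$, or to their complements in an upper window. It shows that a node at depth $i-1$ has at most $e^{CiL}$ children. There are thus at most $e^{Ci^2L}$ nodes at depth $i$. By \eqref{eq:stage} and $\eps\le2\beta2^{-I}$, any two points in a cell at depth $i$ satisfy
\begin{equation}\label{eq:diam}
|\alpha-\alpha'|+P(A_\alpha\triangle A_{\alpha'})\le C\beta2^{-i}.
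\end{equation}
From now on we condition on the first half of the sample and assume \eqref{eq:stage}.

\subsection*{E.2 Responding to a mixture of objectives}

A \emph{ranker} assigns to each $z$ a distribution for a rank $r$, which takes values in the union of all the grids and $\{1\}$. Small ranks correspond to high scores. Write $h_\alpha(z)$ for the probability that $r\le\alpha$. For each grid point define three losses:
\[
\psi^0_\alpha=y\bigl(\ind_{A_\alpha}(z)-h_\alpha(z)\bigr)-C_1\eps,\qquad
\psi^\pm_\alpha=\pm\bigl(h_\alpha(z)-\alpha\bigr).
\]
The first compares the ranker with $A_\alpha$, and the other two ask that ranks be uniform. Taking $C_0\ge C_1$, all three lie in $[-2,2]$.

\textbf{Lemma 4} : \textit{Given any nonnegative linear combination $\Psi$ of these losses, one can choose a ranker with $\E\Psi\le0$ without knowing $P$.}

\textit{Proof.} Let $\Psi(r,z,y)$ be the value of the combination when the rank is $r$. It is affine in $y$ and depends on $z$ through finitely many indicators. At each $z$, choose the distribution of $r$ that minimizes the larger of the two expected values for $y=0$ and $y=1$. This choice does not involve $P$. By the minimax theorem, the resulting value equals $\min_r\Psi(r,z,p(z))$ for some $p(z)\in[0,1]$, which also depends only on those indicators.

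For the analysis, let $r^*$ be the population rank of $p(z)$ in decreasing order, with ties broken at random. It is uniform on $[0,1]$. Rounding it up to a permitted rank changes none of the events $\{r^*\le\alpha\}$ at grid points. Our ranker then satisfies $\E\Psi\le\E\Psi(r^*,z,p(z))$.

On the right side, the terms $\psi^\pm_\alpha$ have mean zero. For the term $\psi^0_\alpha$, choose $\theta\in[0,1]$ such that $p\ge\theta$ on $\{r^*\le\alpha\}$ and $p\le\theta$ elsewhere. Then $(p-\theta)(\ind_{A_\alpha}-\ind\{r^*\le\alpha\})\le0$, and so
\[
\E\bigl[p\,(\ind_{A_\alpha}-\ind\{r^*\le\alpha\})\bigr]\le\theta\,(P(A_\alpha)-\alpha)\le C_1\eps.
\]
Every term therefore has nonpositive mean. \qed

\subsection*{E.3 Second half of the sample: the learner}

Take three copies of each window's tree, one for each type of loss. Give each root the initial weight $e^{-L}$. Give the children of each node equal initial weights summing to $1$. A node at depth $i$ has step size $\lambda_i=2^{i/2}/R$. For $C_0$ large,
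\begin{equation}\label{eq:steps}
\sum_{i=0}^I\lambda_i\le5/\sqrt R\le1/32.
\end{equation}
For $t=1,\dots,N$, the learner does the following.
\begin{enumerate}
\item It assigns to each leaf its loss, and to each inner node $v$ the loss $\psi_v=\sum_{v'}W_{v'}\psi_{v'}$, where the sum is over the children of $v$ and $W$ denotes the current weights.
\item It chooses a ranker $h^t$ by Lemma 4 for $\Psi=\sum_{\text{roots }v}\lambda_0W_v\psi_v$, where each root uses its own window's $\lambda_0$.
\item On the $t$-th new example it evaluates $\xi_{v,t}=\psi_v-\psi_{\mathrm{parent}(v)}$, with $\xi_{v,t}=\psi_v$ at a root. It multiplies the weight of each node $v$ at depth $i$ by $1+\lambda_i\xi_{v,t}$.
\end{enumerate}
To score a new point, the output $g$ draws $t$ uniformly, draws a rank $r$ from $h^t$, and returns $-r$.

\subsection*{E.4 Analysis}

Since $|\xi_{v,t}|\le4$, all update factors lie in $[1/2,3/2]$. The weights of siblings continue to sum to $1$, because $\sum_{v'}W_{v'}(\psi_{v'}-\psi_v)=0$. The sum of the root weights changes by exactly $\Psi$ in each round. By Lemma 4 it is a nonnegative supermartingale, and it starts at no more than $6\delta$. With probability at least $1-6\delta$, it ends at no more than $1$. Every final weight is then at most $1$, so every node at depth $i$ satisfies
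\begin{equation}\label{eq:wealth}
\sum_t\log(1+\lambda_i\xi_{v,t})\le C(i+1)L.
\end{equation}

Let $\E_t$ denote expectation given the examples before round $t$. For any sequence $X_t$, write $\overline X=N^{-1}\sum_t\E_tX_t$. The product
\[
\prod_t\frac{(1+\lambda_i\xi_{v,t})^{-1}}{\E_t[(1+\lambda_i\xi_{v,t})^{-1}]}
\]
has mean $1$. By Markov's inequality and the bound on the number of nodes, it is at most $e^{C(i+1)^2L}$ at every node of a given tree, except with probability $e^{-L}$. Over all trees this adds at most $6\delta$ to the failure probability, for a total of $14\delta$.

Since $(1+a)^{-1}\le1-a+2a^2$ for $|a|\le1/2$, we have
\[
-\log\E_t[(1+\lambda_i\xi_{v,t})^{-1}]\ge\lambda_i\E_t\xi_{v,t}-2\lambda_i^2\E_t\xi_{v,t}^2.
\]
Combining this with \eqref{eq:wealth} and the bound on the product gives
\begin{equation}\label{eq:link}
\overline{\xi_v}\le\frac{C(i+1)^2L}{N\lambda_i}+2\lambda_i\overline{\xi_v^2}.
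\end{equation}

Fix a window, and let $\rho=\max_\alpha|\overline{h_\alpha}-\alpha|$ over its grid. We claim that at depth $i$,
\begin{equation}\label{eq:var}
\overline{\xi_v^2}\le4\,\overline{|\xi_v|}\le C\beta2^{-i}+8\rho.
\end{equation}
Suppose first that $v$ is not a root, and let $a\le b$ be the extreme grid points of its parent's cell. Then $\xi_{v,t}$ is a convex combination of differences $\psi_\alpha-\psi_{\alpha'}$ of leaves in that cell, with coefficients fixed before round $t$. As $h^t_\alpha$ is nondecreasing in $\alpha$, each type of loss satisfies
\[
|\psi_\alpha-\psi_{\alpha'}|\le\ind_{A_\alpha\triangle A_{\alpha'}}+(h^t_b-h^t_a)+(b-a).
\]
Now \eqref{eq:var} follows from \eqref{eq:diam} and $\overline{h_b}-\overline{h_a}\le b-a+2\rho$. For a root, let $a,b$ be the extreme points of the whole grid. Then $|\psi_\alpha|\le\ind_{A_\alpha}+h^t_b+\beta+C_1\eps$ in a lower window, and $|\psi_\alpha|\le\ind_{A_\alpha^c}+(1-h^t_a)+\beta+C_1\eps$ in an upper window. With \eqref{eq:stage}, these give \eqref{eq:var} as well.

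Along the path from a root to a leaf, the variables $\xi_{v,t}$ sum to the loss at that leaf. Using \eqref{eq:link}, \eqref{eq:var}, \eqref{eq:steps} and $LR/N=\beta/R=\eps$, we find for each type of loss that
\[
\overline{\psi_\alpha}\le C\eps\sum_{i\ge0}(i+1)^22^{-i/2}+16\rho\sum_{i=0}^I\lambda_i\le C\eps+\rho/2.
\]
The types $+$ and $-$ give $\rho\le C\eps+\rho/2$, so $\rho\le C\eps$. The type $0$ and \eqref{eq:stage} then give $\overline{yh_\alpha}\ge T^*(\alpha)-C\eps$.

The event $\{r\le\alpha\}$ is an upper level set of $g$. It has probability $\overline{h_\alpha}$, and its intersection with $\{y=1\}$ has probability $\overline{yh_\alpha}$. Moving the threshold so that the positive rate is exactly $\alpha$ loses at most $\rho$. Hence $T(g,\alpha)\ge T^*(\alpha)-C\eps$ at every grid point. \qed

\section*{F. Proofs of Theorems 5 and 6}

\textit{Proof of Theorem 5.} Put $\alpha=\alpha_k$. Once $\mu$ is fixed, the learner's output determines a function $h:\X\to[0,1]$, the probability of flagging $x$ at rate $\alpha$. It satisfies $\int h\,d\mu=\alpha$.

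Choose instances $a,b$ that two members of $\F$ order differently. Let $\mu(a)=\alpha$, $\mu(b)=1-\alpha$, $\eta(b)=1/2$ and $\eta(a)=1/2\pm\eps$, where
\[
\eps=\min\bigl\{1/4,\ \sqrt{\log(1/\delta)/(44k)}\bigr\}.
\]
The regrets under the two signs are $\eps(1-h(a))$ and $\eps h(a)$, so a regret below $\eps/2$ identifies the sign. The two sample laws have divergence at most $22k\eps^2$. Under one of them, the regret is therefore at least $\eps/2$ with probability at least $\sqrt\delta/4>\delta$. This gives the term $\log(1/\delta)$, and it proves the theorem when $D(\alpha)$ is bounded by a universal constant.

Otherwise take $\mu$ and $B_1,\dots,B_M$ from Theorem 2, with $\log M\ge cD(\alpha)$ and $M\ge16$. If $D(\alpha)=\infty$, take $M$ arbitrarily large. Let $\eta_i=1/2+\eps\ind_{B_i}$, where now $\eps=\frac14\min\{1,\sqrt{\log M/k}\}$. Under $\eta_i$, some member of $\F$ has ppv $1/2+\eps$, so a regret below $\eps/8$ requires $\int_{B_i}h\,d\mu>7\alpha/8$. This cannot hold for two indices $i\ne j$, since it would give $\int_{B_j\setminus B_i}h\,d\mu>\alpha/4-\alpha/8$ and hence $\int h\,d\mu>\alpha$.

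Each sample law has divergence at most $4k\eps^2\le\frac14\log M$ from the law with $\eta\equiv1/2$. By Fano's inequality, for some $i$ the regret is at least $\eps/8$ with probability at least $1/2$. The larger of the two lower bounds is at least $cr_k$. \qed

\textit{Proof of Theorem 6.} Let $c_1\le1/12$ be smaller than the lower constant in Corollary 1. Define
\[
L_j=\min\{kw_k^2:\ 2^{-j-1}<\alpha_k\le2^{-j},\ w_k<c_1\},
\]
with $\min\emptyset=\infty$. Corollary 1 and the monotonicity of $D$ give $L_j\ge cD(2^{-j})$. We will show that
\begin{equation}\label{eq:sum}
\sum_je^{-200L_j}\le10\delta.
\end{equation}
It follows that $\sum_je^{-1000L_j}\le(10\delta)^5\le\delta$, so $\Lambda_j=CL_j$ is a budget with the required property.

Consider the indices $j$ of one parity for which $L_j<\infty$. List their minimizers as $k_1>\dots>k_m$, so that $k_{i+1}\le k_i/2$, and put $k_{m+1}=0$. Fix $f\in\F$ and instances $x_0,\dots,x_m$ in increasing order for $f$. Set $\mu(x_0)=1-k_1/n$ and $\eta(x_0)=1/2$. For $i\ge1$, set
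\[
\mu(x_i)=(k_i-k_{i+1})/n,\qquad \eta(x_i)=1/2+3\sigma_iw_{k_i},
\]
where the $\sigma_i$ are independent uniform signs.

Given $\sigma_{i+1},\dots,\sigma_m$, the two possible values of $\ppv(f,\alpha_{k_i})$ differ by at least $3w_{k_i}$. Whenever the band holds, we can therefore recover $\sigma_m,\dots,\sigma_1$ in turn.

Condition on the sampled instances, and let $N_i$ count the occurrences of $x_i$. The pairs consisting of $\sigma_i$ and the labels at $x_i$ are independent over $i$. The best probability of recovering all the signs is thus the product of the best individual probabilities. By the Bretagnolle--Huber inequality, this product is at most $\prod_i\bigl(1-\frac14e^{-200N_iw_{k_i}^2}\bigr)$. Negative association, Jensen's inequality and $\E N_i\le k_i$ now give
\[
1-\delta\le\prod_i\Bigl(1-\tfrac14e^{-200k_iw_{k_i}^2}\Bigr).
\]
Hence $\sum_ie^{-200k_iw_{k_i}^2}\le4\log\frac1{1-\delta}\le5\delta$. Adding the two parities proves \eqref{eq:sum}. \qed

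\end{document}
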